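\documentclass[a4paper,oneside,fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\CD}{\stackrel{d}{\longrightarrow}}
\newcommand{\CP}{\stackrel{p}{\longrightarrow}}
\newcommand{\CDs}{\stackrel{d^*}{\longrightarrow}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}

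\title{A Short Proof of Validity for the Two-Point Dependent Wild Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the conditional Gaussian approximation of \citet{NY} for the two-point dependent wild bootstrap (DWB).
The proof conditions on the multipliers instead of the data.
A bootstrap sum is then a mixing sum with bounded weights that seldom change, and a second-order Taylor expansion gives its characteristic function.
Hoeffding's device of two independent draws converts this into convergence conditional on the data.
No truncation, blocking, or central limit theorem is invoked, and the only result on dependent variables that we quote is Davydov's covariance inequality.
The argument also needs fewer hypotheses.
It covers every bandwidth with $b_T\to\infty$ and $b_T/T\to0$, and consistency of the matched heteroskedasticity- and autocorrelation-consistent (HAC) estimator follows from it.

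\medskip\noindent
\textbf{Keywords:} dependent wild bootstrap; two-point multipliers; strong mixing; Lindeberg method; HAC estimation.
\end{abstract}

\section{Introduction}

The wild bootstrap approximates the distribution of a sum by attaching random multipliers to its terms \citep{Wu}, and two-point multipliers are the most familiar choice \citep{Mammen,DF}.
With time series, the multipliers must be serially correlated, as in the dependent wild bootstrap (DWB) of \citet{Shao}.
\citet{NY}, henceforth NY, obtain correlated multipliers with any standardized two-point law by thresholding a Gaussian process.
Their main result, Theorem~2, states that the bootstrap score sum has, given the data, the same Gaussian limit as the original score sum.

The proof in NY, which is the only one we know, holds the data fixed and draws normality from the multipliers.
These have infinite range, and their dependence grows with the sample size $T$.
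NY therefore represent the latent process as a Brownian moving average, truncate its kernel along a diagonal sequence, and control the error by Gaussian anti-concentration.
They then follow \citet{Shao}: the sum is cut into large and small blocks, each large block is cut into residue classes, and Rosenthal's inequality gives a Lyapunov condition.
With $2+\delta$ moments, this requires a bandwidth $b_T=o(T^{\delta/(2+2\delta)})$.
The limiting variance is identified by assuming that an infeasible HAC estimator is consistent.

We hold the multipliers fixed and draw normality from the data, whose dependence does not change with $T$.
The persistence of the multipliers now helps, because a realized path is constant over long runs.
One lemma on sums with such weights, proved below by Taylor expansion, replaces all of the steps just listed.
About the multipliers we need only that their correlation tends to one at a fixed lag and to zero on average over all lags.
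The extra bandwidth restriction and the HAC assumption are never used.

The ingredients have a long history.
Deducing a conditional limit from the joint limit of two independent draws is due to \citet{Hoeffding}; see \citet{BK19} for its use with the bootstrap.
Conditioning on the two draws, and checking that they have nearly constant length and are nearly orthogonal, is the pattern used for random projections by \citet{DiF} and \citet{DZ}.
Central limit theorems for weighted mixing sums are known \citep{PU}, and the proof of our lemma is an elementary case of the Lindeberg method for dependent variables developed by \citet{Rio} and \citet{Neumann}.
Among bootstrap results, the closest in approach is that of \citet{BK16}, who prove joint unconditional convergence of replicates for multipliers with finite range $O(T^{1/2-\varepsilon})$.
\citet{PN23,PN25} treat Gaussian autoregressive multipliers under eight moments and multiplier schemes for $\beta$-mixing arrays, and \citet{Calhoun} adapts a central limit argument for the data to block bootstraps.
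Our contribution is to show that, for the two-point DWB, combining these ideas removes the need for any limit theory for the multipliers beyond Chebyshev's inequality.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:mult} describes the multipliers.
Section~\ref{sec:results} states the results, and Appendix~\ref{app} proves them.

\section{Setup and Notation}\label{sec:setup}

Let $\bg_t(\btheta)\in\R^d$ be an estimating function of $\btheta\in\Theta\subset\R^k$, and let $\hat\btheta$ estimate the true value $\btheta_0$.
Write $\bg_t=\bg_t(\btheta_0)$, $\hat\bg_t=\bg_t(\hat\btheta)$, and $\overline{\hat\bg}=T^{-1}\sum_{t=1}^T\hat\bg_t$.
As in Section~2 of NY, $\{\bg_t\}$ has mean zero and is covariance-stationary, though not necessarily strictly stationary.
Define
\[
\bs_T=\frac1{\sqrt T}\sum_{t=1}^T\bg_t,\qquad
\bGamma_0(h)=\E(\bg_t\bg_{t-h}'),\qquad
\bOmega_0=\sum_{h=-\infty}^{\infty}\bGamma_0(h).
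\]
The strong mixing coefficient $\alpha(h)$ is the supremum of $|\Pro(A\cap B)-\Pro(A)\Pro(B)|$ over all $t$, $A\in\sigma(\bg_s:s\le t)$, and $B\in\sigma(\bg_s:s\ge t+h)$.

We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_r$ for the $L^r$ norm.
The symbols $\Pro^*$ and $\E^*$ are conditional on the data, while $\Pro$ and $\E$ average over both data and multipliers.
The statement ``$\bx_T^*\CDs\by$ in probability'' means that $\E^*f(\bx_T^*)\CP\E f(\by)$ for every bounded continuous $f$.

\section{Dependent Two-Point Multipliers}\label{sec:mult}

\subsection{Construction and matched-HAC estimator}

We recall the construction of NY.
For $p\in(0,1)$, put $a_p=-\sqrt{(1-p)/p}$ and $b_p=\sqrt{p/(1-p)}$.
Let $\psi(z)=a_p$ for $z\le\Phi^{-1}(p)$ and $\psi(z)=b_p$ otherwise.
The multipliers are $\xi_t^*=\psi(Z_t)$, where $\{Z_t\}$ is a centered Gaussian sequence, independent of the data, with $\E(Z_tZ_{t-h})=\exp\{-(h/b_T)^2\}$.
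They have mean zero, variance one, and autocorrelation
\[
r_T(h)=K_p\big(e^{-(h/b_T)^2}\big),\qquad
K_p(\rho)=\E\big\{\psi(Z)\,\psi\big(\rho Z+\sqrt{1-\rho^2}\,\tilde Z\big)\big\},
\]
where $Z$ and $\tilde Z$ are independent standard normal variables.

The bootstrap score sum and its infeasible version are
\[
\hat\bs_T^*=\frac1{\sqrt T}\sum_{t=1}^T\xi_t^*(\hat\bg_t-\overline{\hat\bg}),\qquad
\bs_T^*=\frac1{\sqrt T}\sum_{t=1}^T\xi_t^*\bg_t.
\]
Their conditional covariance matrices, $\hat\bOmega_p$ and $\bOmega_{p,T}$, are the feasible and infeasible HAC estimators with lag weights $r_T(h)$.

\subsection{Second-order properties}

Define the switching probability and the average absolute correlation by
\[
\pi_T=\Pro(\xi_2^*\ne\xi_1^*),\qquad \lambda_T=\frac1T\sum_{|h|<T}|r_T(h)|.
\]

\begin{prop}[Multiplier correlations]\label{prop}
If $b_T\to\infty$, then $r_T(h)\to1$ for each fixed $h$, and $\pi_T\to0$.
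If $b_T/T\to0$, then $\lambda_T\to0$.
\end{prop}

\begin{proof}
Since $\psi$ is bounded and has a single discontinuity, bounded convergence shows that $K_p$ is continuous on $[0,1]$.
Also $K_p(0)=0$ and $K_p(1)=1$.
If $b_T\to\infty$, it follows that $r_T(h)\to1$ and $(b_p-a_p)^2\pi_T=2\{1-r_T(1)\}\to0$.
If $b_T/T\to0$, then $r_T(\lfloor xT\rfloor)\to0$ for each $x>0$, so $\lambda_T\le2\int_0^1|r_T(\lfloor xT\rfloor)|\,dx\to0$.
\end{proof}

\section{Asymptotic Results}\label{sec:results}

We impose one condition each on the scores, the estimator, and the bandwidth.

\begin{ass}[Scores]\label{a:score}
For some $\delta\ge1$, $\sup_t\E\|\bg_t\|^{2+\delta}<\infty$ and $\sum_{h\ge1}\alpha(h)^{\delta/(2+\delta)}<\infty$.
The matrix $\bOmega_0$ is positive definite.
\end{ass}

\begin{ass}[Estimator]\label{a:est}
$\sqrt T(\hat\btheta-\btheta_0)=O_p(1)$.
The functions $\bg_t(\cdot)$ are differentiable on an open ball $\mathcal N\subset\Theta$ centered at $\btheta_0$, and $D_t=\sup_{\btheta\in\mathcal N}\|\partial\bg_t(\btheta)/\partial\btheta'\|$ satisfies $\sup_t\E D_t^2<\infty$.
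\end{ass}

\begin{ass}[Bandwidth]\label{a:band}
$b_T\to\infty$ and $b_T/T\to0$.
\end{ass}

These conditions follow from Assumptions 1, 2, and 4 of NY.
Their Theorem~2 requires in addition that $\delta\ge2$, that $\bs_T$ is asymptotically normal, that $\bOmega_{p,T}\CP\bOmega_0$, and that $b_T=o(T^{\delta/(2+2\delta)})$.

The first result concerns nonrandom weights.
A \emph{run} of a finite sequence is a maximal stretch of consecutive equal terms.
Put
\[
\kappa(h)=\alpha(h)^{\delta/(2+\delta)},\qquad \tau_m=m\kappa(m)+\sum_{h\ge m}\kappa(h).
\]
Because $\kappa$ is nonincreasing and summable, $\tau_m\to0$ as $m\to\infty$.

\begin{lem}[Weights with few runs]\label{lem}
Suppose that Assumption~\ref{a:score} holds.
Let $\bw_1,\ldots,\bw_T\in\R^d$ be a nonrandom sequence with $N$ runs and $\max_t\|\bw_t\|\le M$.
Then, for every integer $m\ge1$,
\[
\bigg|\E\exp\Big(\frac{i}{\sqrt T}\sum_{t=1}^T\bw_t'\bg_t\Big)
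-\exp\Big(-\frac1{2T}\sum_{t=1}^T\bw_t'\bOmega_0\bw_t\Big)\bigg|
\le C\Big(\tau_m+\frac{m^3}{\sqrt T}+\frac{mN}{T}\Big),
\]
where $C$ depends only on $M$ and the law of $\{\bg_t\}$.
\end{lem}

By Proposition~\ref{prop}, a multiplier path has $o(T)$ runs on average.
Applying the lemma to a linear combination of two independent paths gives the main result, which contains Theorem~2 of NY.

\begin{thm}[Conditional Gaussian approximation]\label{thm}
Under Assumptions~\ref{a:score}--\ref{a:band}, $\bs_T\CD N(\bzero,\bOmega_0)$, $\hat\bs_T^*\CDs N(\bzero,\bOmega_0)$ in probability, and
\begin{equation}\label{eq:main}
\sup_{\bx\in\R^d}\big|\Pro(\bs_T\le\bx)-\Pro^*(\hat\bs_T^*\le\bx)\big|\CP0.
\end{equation}
\end{thm}

Convergence of the conditional covariance plays no part in the proof and can be deduced afterwards.

\begin{cor}[Matched-HAC consistency]\label{cor}
Under Assumptions~\ref{a:score}--\ref{a:band}, $\bOmega_{p,T}\CP\bOmega_0$ and $\hat\bOmega_p\CP\bOmega_0$.
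\end{cor}

Thus Assumption~3 of NY is implied by the other hypotheses of their Theorem~2.
For a direct treatment of kernel HAC estimators with bandwidth $o(T)$, see \citet{dJD}.

\subsection{Bandwidth range}

Neither half of Assumption~\ref{a:band} can be dropped from Theorem~\ref{thm}.
To see this, let $g_t(\theta)=y_t-\theta$, let $\hat\theta$ be the sample mean, and let $\varepsilon_t$ be iid $N(0,1)$.
The conclusion of the theorem implies $\hat s_T^*\CD N(0,\Omega_0)$ unconditionally, and any sequence with this limit has second moments with limit inferior at least $\Omega_0$.
Note also that $K_p$ is strictly increasing, since the derivative of the bivariate normal distribution function in its correlation is the bivariate normal density \citep{Plackett}.

If $b_T\ge cT$ along a subsequence for some $c>0$, take $y_t=\varepsilon_t$.
Along that subsequence,
\[
\E(\hat s_T^*)^2=1-T^{-2}\sum_{t,s=1}^Tr_T(t-s)\le1-K_p(e^{-1/c^2})<1=\Omega_0,
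\]
so the conclusion fails.
If $b_T\le c$ along a subsequence, take $y_t=\varepsilon_t+\varepsilon_{t-1}$.
Along that subsequence $\lambda_T\to0$, so $\hat s_T^*-s_T^*\CP0$ by \eqref{eq:remainder} below.
Since $\E(s_T^*)^2\le2+2K_p(e^{-1/c^2})<4=\Omega_0$, the conclusion fails again.

\section{Conclusion}

First-order validity of the two-point DWB follows from one characteristic-function bound for the data, applied with two multiplier draws held fixed.
The latent Gaussian process enters only through Proposition~\ref{prop}.
The same proof therefore covers any stationary, standardized two-point multipliers with a fixed marginal law for which $\pi_T\to0$ and $\lambda_T\to0$, such as a two-state Markov chain with autocorrelation $e^{-|h|/b_T}$.
We have not examined whether studentizers recomputed in each draw remain consistent over the wider bandwidth range.

\appendix
\numberwithin{equation}{section}

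\section{Mathematical Proofs}\label{app}

We use the covariance inequality of \citet{Davydov}; see also \citet[Appendix~III]{HH}.
Let $U$ and $V$ be real or complex variables, measurable with respect to $\sigma(\bg_s:s\le t)$ and $\sigma(\bg_s:s\ge t+h)$, respectively.
For $r_1,r_2\in(1,\infty]$ with $1/r_1+1/r_2<1$,
\begin{equation}\label{eq:dav}
|\E(UV)-\E U\,\E V|\le C_0\,\alpha(h)^{1-1/r_1-1/r_2}\|U\|_{r_1}\|V\|_{r_2},
\end{equation}
where $C_0$ is an absolute constant.
Put $q=2+\delta\ge3$.
We need only $(r_1,r_2)=(q,q)$ and $(\infty,q/2)$, and in both cases the mixing factor is $\kappa(h)$.
In particular, $\|\bGamma_0(h)\|\le C\kappa(h)$ for $h\ge1$.

\subsection{Proof of the Gaussian approximation}

\begin{proof}[Proof of Lemma~\ref{lem}]
Set $\bw_t=\bzero$ for $t\le0$, and define
\[
X_t=\frac{\bw_t'\bg_t}{\sqrt T},\qquad S_t=\sum_{s\le t}X_s,\qquad
\varphi_t=\E e^{iS_t},\qquad v_t=\frac{\bw_t'\bOmega_0\bw_t}{2T}.
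\]
Minkowski's inequality gives $\|S_t-S_{t-j}\|_q\le Cj/\sqrt T$.
We show that $\varphi_t$ is close to $e^{-v_t}\varphi_{t-1}$.

\medskip\noindent\textbf{Step 1: One increment.}
Fix $1\le t\le T$ and let
\[
Q_t=\tfrac12(S_t-S_{t-m})^2-\tfrac12(S_{t-1}-S_{t-m})^2
=\tfrac12X_t^2+\sum_{h=1}^{m-1}X_tX_{t-h},
\]
so that $\|Q_t\|_{q/2}\le Cm/T$.
Expand both $e^{iS_t}$ and $e^{iS_{t-1}}$ around $S_{t-m}$, using $|e^{ix}-1-ix+x^2/2|\le|x|^3$, and subtract.
This gives
\begin{equation}\label{eq:taylor}
\big|\varphi_t-\varphi_{t-1}-i\E(X_te^{iS_{t-m}})+\E(Q_te^{iS_{t-m}})\big|\le Cm^3T^{-3/2}.
\end{equation}

For the linear term, write $e^{iS_{t-m}}=1+\sum_{h\ge m}(e^{iS_{t-h}}-e^{iS_{t-h-1}})$, a finite sum.
The summand indexed by $h$ depends only on scores up to date $t-h$ and has modulus at most $|X_{t-h}|$.
Since $\E X_t=0$, inequality \eqref{eq:dav} yields
\begin{equation}\label{eq:linear}
|\E(X_te^{iS_{t-m}})|\le C\sum_{h\ge m}\kappa(h)\|X_{t-h}\|_q\|X_t\|_q\le C\tau_m/T.
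\end{equation}

For the quadratic term, write
\begin{align*}
\E(Q_te^{iS_{t-m}})-\varphi_{t-1}\E Q_t
={}&\E\{Q_t(e^{iS_{t-m}}-e^{iS_{t-2m}})\}+(\varphi_{t-2m}-\varphi_{t-1})\E Q_t\\
&+\E\{Q_t(e^{iS_{t-2m}}-\varphi_{t-2m})\}.
\end{align*}
The first two terms are at most $Cm^2T^{-3/2}$ in modulus, by $|e^{ix}-e^{iy}|\le|x-y|$ and H\"older's inequality with exponents $3/2$ and $3$.
The third is at most $Cm\kappa(m)/T$ by \eqref{eq:dav}, because $Q_t$ involves only dates after $t-m$.
Together with \eqref{eq:taylor} and \eqref{eq:linear}, these bounds give
\begin{equation}\label{eq:step}
|\varphi_t-(1-\E Q_t)\varphi_{t-1}|\le\frac CT\Big(\tau_m+\frac{m^3}{\sqrt T}\Big).
\end{equation}

\medskip\noindent\textbf{Step 2: Summing the increments.}
By covariance stationarity,
\[
\E Q_t=\frac1T\Big\{\tfrac12\bw_t'\bGamma_0(0)\bw_t+\sum_{h=1}^{m-1}\bw_t'\bGamma_0(h)\bw_{t-h}\Big\}.
\]
Unless $t$ is among the first $m-1$ dates of a run, every $\bw_{t-h}$ here equals $\bw_t$, and then $|\E Q_t-v_t|\le C\tau_m/T$.
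There are at most $mN$ other dates, and for them $|\E Q_t-v_t|\le C/T$.
Also $|1-v_t-e^{-v_t}|\le C/T^2$.
Since $\varphi_0=1$, $|\varphi_t|\le1$, and $v_t\ge0$, telescoping and \eqref{eq:step} give
\[
\big|\varphi_T-e^{-(v_1+\cdots+v_T)}\big|\le\sum_{t=1}^T|\varphi_t-e^{-v_t}\varphi_{t-1}|
\le C\Big(\tau_m+\frac{m^3}{\sqrt T}+\frac{mN}T\Big),
\]
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $\by$ and $\tilde\by$ be independent $N(\bzero,\bOmega_0)$ vectors.
Lemma~\ref{lem} with constant weights, letting $T\to\infty$ and then $m\to\infty$, gives $\bs_T\CD\by$.

\medskip\noindent\textbf{Step 1: Two independent draws.}
Let $\{\xi_t^{**}\}$ be a second, independent draw of the multipliers, with sums $\bs_T^{**}$ and $\hat\bs_T^{**}$ formed from the same data.
Fix $\bu,\bv\in\R^d$ and put
\[
\bw_t=\xi_t^*\bu+\xi_t^{**}\bv,\qquad V_T=\frac1T\sum_{t=1}^T\bw_t'\bOmega_0\bw_t.
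\]
These weights are bounded by a constant, are independent of the data, and have at most $1+2T\pi_T$ runs in expectation.
Apply Lemma~\ref{lem} given the multipliers and then average over them.
Since $\pi_T\to0$,
\[
\limsup_{T\to\infty}\big|\E e^{i(\bu'\bs_T^*+\bv'\bs_T^{**})}-\E e^{-V_T/2}\big|\le C\tau_m
\]
for every $m$, so the left side is zero.

The centered sequences $\xi_t^*$ and $\xi_t^*\xi_t^{**}$ have autocovariances $r_T(h)$ and $r_T(h)^2$.
Their sample means thus have variance at most $\lambda_T$ and tend to zero in probability.
The two-point identity $(\xi_t^*)^2=1+(a_p+b_p)\xi_t^*$ then shows that the sample mean of $(\xi_t^*)^2$ tends to one in probability, and likewise for $(\xi_t^{**})^2$.
Hence $V_T\CP\bu'\bOmega_0\bu+\bv'\bOmega_0\bv$.
Bounded convergence and L\'evy's continuity theorem give
\begin{equation}\label{eq:joint}
(\bs_T^*,\bs_T^{**})\CD(\by,\tilde\by).
\end{equation}

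\medskip\noindent\textbf{Step 2: Estimation and centering.}
Let $\bd_t=\hat\bg_t-\bg_t$, with sample mean $\bar\bd$.
With probability tending to one, $\hat\btheta\in\mathcal N$, and then the mean value inequality gives
$\sum_t\|\bd_t\|^2\le\|\hat\btheta-\btheta_0\|^2\sum_tD_t^2=O_p(1)$.
The vectors $\be_t=\hat\bg_t-\overline{\hat\bg}-\bg_t=(\bd_t-\bar\bd)-T^{-1/2}\bs_T$ therefore satisfy
$\sum_t\|\be_t\|^2\le\sum_t\|\bd_t\|^2+\|\bs_T\|^2=O_p(1)$.
Using $2|\be_t'\be_s|\le\|\be_t\|^2+\|\be_s\|^2$, we obtain
\begin{equation}\label{eq:remainder}
\E^*\|\hat\bs_T^*-\bs_T^*\|^2=\frac1T\sum_{t,s=1}^Tr_T(t-s)\,\be_t'\be_s
\le\lambda_T\sum_{t=1}^T\|\be_t\|^2=o_p(1).
\end{equation}
By the conditional Markov inequality and bounded convergence, $\hat\bs_T^*-\bs_T^*\CP0$, and the same is true of the second draw.
So \eqref{eq:joint} also holds for $(\hat\bs_T^*,\hat\bs_T^{**})$.

\medskip\noindent\textbf{Step 3: Conditioning on the data.}
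Let $f:\R^d\to\R$ be bounded, Borel, and continuous almost everywhere, and put $f_0=f-\E f(\by)$.
Given the data, the two draws are independent and identically distributed.
Step~2 and the continuous mapping theorem therefore give
\begin{equation}\label{eq:hoeffding}
\E\big[\{\E^*f_0(\hat\bs_T^*)\}^2\big]=\E\{f_0(\hat\bs_T^*)f_0(\hat\bs_T^{**})\}
\longrightarrow\E\{f_0(\by)f_0(\tilde\by)\}=0.
\end{equation}
This proves $\hat\bs_T^*\CDs\by$ in probability.
Taking $f$ to be an indicator also gives $\Pro^*(\hat\bs_T^*\le\bx)\CP F(\bx):=\Pro(\by\le\bx)$ for every $\bx\in[-\infty,\infty]^d$.

Uniformity follows by P\'olya's argument.
Let $\mathcal G_n$ be the finite grid formed by the marginal quantiles of $\by$ of orders $0,1/n,\ldots,1$.
By monotonicity, every distribution function $H$ satisfies $\sup|H-F|\le\max_{\mathcal G_n}|H-F|+d/n$.
Apply this to $\Pro^*(\hat\bs_T^*\le\cdot)$ and to $\Pro(\bs_T\le\cdot)$, and let $T\to\infty$ and then $n\to\infty$ to obtain \eqref{eq:main}.
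\end{proof}

\subsection{Proof of matched-HAC consistency}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $\bu\in\R^d$, and put $\sigma^2=\bu'\bOmega_0\bu$ and $A_T=\bu'\bOmega_{p,T}\bu=\E^*(\bu'\bs_T^*)^2$.
By Proposition~\ref{prop} and dominated convergence,
\[
\E A_T=\sum_{|h|<T}\Big(1-\frac{|h|}T\Big)r_T(h)\,\bu'\bGamma_0(h)\bu\longrightarrow\sigma^2.
\]
For $L>0$, let $A_{T,L}=\E^*\min\{(\bu'\bs_T^*)^2,L\}\le A_T$ and $c_L=\E\min\{(\bu'\by)^2,L\}\le\sigma^2$.
In view of \eqref{eq:joint}, the calculation \eqref{eq:hoeffding} applies to $\bs_T^*$ as well, so $A_{T,L}\to c_L$ in $L^2$.
Therefore
\[
\E|A_T-\sigma^2|\le\E(A_T-A_{T,L})+\E|A_{T,L}-\sigma^2|\longrightarrow2(\sigma^2-c_L).
\]
Letting $L\to\infty$ gives $A_T\CP\sigma^2$.
By the triangle inequality in conditional $L^2$ and \eqref{eq:remainder},
\[
\big|(\bu'\hat\bOmega_p\bu)^{1/2}-A_T^{1/2}\big|\le\|\bu\|\big(\E^*\|\hat\bs_T^*-\bs_T^*\|^2\big)^{1/2}=o_p(1).
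\]
The matrices are symmetric and $\bu$ is arbitrary, so both assertions follow.
\end{proof}

The last display uses only Assumption~\ref{a:est}, $\bs_T=O_p(1)$, and $b_T/T\to0$.
It therefore also proves Theorem~1 of NY, which assumes $\bOmega_{p,T}\CP\bOmega_0$ in place of mixing, without the condition $b_T/\sqrt T\to0$ imposed there.

\end{document}
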